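# Optimal Inapproximability of Minimum Binary Decision Diagram Identification from Truth Tables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An ordered binary decision diagram (BDD) [1, 2] evaluates a Boolean function by testing its variables in a fixed order along a path in an acyclic graph. From a complete truth table, the smallest BDD can be computed in polynomial time, and so can the best variable ordering [3]. In logic synthesis and in learning, however, some values are left undefined, and the size of the BDD depends on how they are filled in.

Takenaga and Yajima [4] prove that identifying a BDD of minimum width, or with the minimum number of nodes, from a list of examples is NP-complete. They fix the variable ordering and leave open the case in which it may change. [5] proves NP-hardness when the partial function is itself given by BDD's. [6] excludes an approximation ratio that is some small power of the number of variables. [7] excludes an approximation scheme for free BDD's, in which each path has its own ordering. [8] proves hardness within $m^{1-\varepsilon}$ for acyclic automata, where $m$ is the size of the sample, and within $m^{1/2-\varepsilon}$ when the output may be nondeterministic. These automata read strings of length $O(\log m)$ in a fixed order.

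A hardness result is stronger if it holds when the input is the whole table of $N=2^n$ entries, because the algorithm may then use time exponential in the number $n$ of variables. [9] studies such nearly complete samples for automata. For BDD's with a fixed ordering, [10] reduces the coloring of $M$-vertex graphs to tables of length $2M^4$, which gives hardness within $N^{1/4-\varepsilon}$. For read-$k$-times diagrams, [11] excludes exact minimization in polynomial time under the Exponential Time Hypothesis. For circuits, [12] proves NP-hardness under randomized reductions, with a gap at most polylogarithmic in $N$.

In this paper, we determine the approximation exponent of both problems of [4] on truth tables. We prove that it is NP-hard to distinguish tables that have a BDD with $N^{\varepsilon}$ nodes from tables that require width and size $N^{1-\varepsilon}$ (Theorem 1). The lower bound holds for every variable ordering, and the size bound holds even for free BDD's. Every table has a BDD with $N+1$ nodes, so the exponent is optimal. When at most $N^\beta$ entries are undefined, the optimal exponent for BDD's is exactly $\beta$. We also prove that no polynomial in the optimum can be achieved even if the output may be nondeterministic and may test each variable $k$ times (Theorem 2). Both reductions are deterministic.

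We start from the hardness of graph coloring [13, 14]. Amplifying it by a graph product is an idea of [15, 8]. We combine the product with a pointer that cannot be determined until almost all variables have been read. Such pointers come from lower bounds for explicit functions [16]. Here the pointer must also be cheap to evaluate when the graph has a good coloring. The decomposition into rectangles used for Theorem 2 follows [17, 18, 19].

The results also apply to PAC-learning [20]. Unless NP = RP, BDD's cannot be learned by free BDD's even if the learner is given time $2^{O(n)}$ and its hypothesis may be larger than the target by a factor $2^{0.99n}$.

## 2 Binary Decision Diagrams

A *decision diagram* on $x_1,\dots,x_n$ is a rooted directed acyclic graph with two value nodes, 0 and 1. Every other node tests a variable and has one 0-edge and one 1-edge. An input selects a path from the root, and the value node at its end is the output. The *size* is the number of nodes.

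A diagram is a *free BDD* if no path tests a variable twice. It is a *BDD* if, in addition, all paths respect one ordering of the variables. The ordering $x_1,\dots,x_n$ is called *natural*.

A BDD is *dense* if every path from the root to a value node tests all variables. Its *width* is then the largest number of nodes testing one variable. For any other BDD, we measure the width after inserting redundant tests on the edges that skip variables. A BDD of width $w$ has size at most $nw+2$. A procedure that reads the variables once, in order, and has at most $w$ possible states at each step gives a dense BDD of width at most $w$.

We use two basic properties.

- For a completely specified function and a given ordering, the minimum width is the largest number of distinct cofactors at a level. The minimum size is obtained by taking one node for each distinct cofactor that depends on the variable of its level [2]. Both can be computed from the table in polynomial time. They can also be minimized over all orderings in polynomial time, by dynamic programming over sets of variables [3].

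- The value of a free BDD at one input $z$ can be changed by adding $n$ nodes. Copy the path of $z$, start at the copy of the root, and let the edges leaving the copy keep their old targets. At the end of the copy, test the remaining variables, and send only $z$ to the opposite value node.

A *nondeterministic diagram* may have any number of edges with each label at a node. It may also have guessing nodes, which test nothing and whose edges can always be used. Parallel edges have different labels. An input is accepted if some path usable under that input reaches the 1-node. The diagram is *read-$k$* if no path in the graph tests a variable more than $k$ times.

Finally, suppose that $\omega$ divides $n$, and group the variables into $n/\omega$ consecutive words of $\omega$ bits. An *$\omega$-word diagram* is a nondeterministic diagram whose nodes test whole words, with edge labels in $\{0,1\}^\omega$. It has *time* $T$ if every accepted input has an accepting path with at most $T$ tests. There is no other limit on repeated tests.

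## 3 Minimum Binary Decision Diagram Identification from Truth Tables

### 3.1 Inapproximability of the Identification Problems

A *table* is a map $f:\{0,1\}^n\to\{0,1,*\}$, written as a string of length $N=2^n$. The entries $*$ are undefined. A diagram is *consistent* with $f$ if it agrees with all other entries.

**Definition :** MINIMUM WIDTH BDD FROM A TABLE
Input : A table $f$.
Output : A consistent BDD of minimum width.

**Definition :** MINIMUM BDD FROM A TABLE
Input : A table $f$.
Output : A consistent BDD of minimum size.

Each problem has one version with the natural ordering and one in which the ordering may be chosen. A table gives a list of at most $N$ examples, so all our hardness results also hold for the problems of [4]. NP-hardness always refers to deterministic polynomial time many-one reductions.

**Theorem 1** For every $0<\varepsilon<1/2$, it is NP-hard to distinguish the following two cases for a table of length $N$.

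(a) Some consistent dense BDD with the natural ordering has size, and hence width, at most $N^\varepsilon$.

(b) Every consistent free BDD has size at least $N^{1-\varepsilon}$, and every consistent BDD, with any ordering, has width at least $N^{1-\varepsilon}$.

**Proof** We use the theorem of Zuckerman [14], which derandomizes that of Feige and Kilian [13], in its gap form: for every $\eta>0$, it is NP-hard to distinguish $M$-vertex graphs with chromatic number $\chi\le M^\eta$ from those with $\chi\ge M^{1-\eta}$. We first restate it in terms of independent sets.

**Lemma 1** For every $0<\eta<1/2$, it is NP-hard to distinguish the following two cases for a graph $G$ on $V=\{0,1\}^b$, where $M=2^b$ and $b$ exceeds any prescribed constant.

(Y) $G$ has a proper coloring with at most $M^\eta$ colors.

(N) There is a nonempty $U\subseteq V$ with $|U|/\alpha\ge M^{1-\eta}$, where $\alpha$ is the largest size of an independent subset of $U$.

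**Proof** Apply the cited theorem with $\eta/2$, and add isolated vertices up to the next power of 2. Instances of bounded size can be solved and replaced by a fixed large edgeless or complete graph.

Let $\rho$ be the maximum of $|U|/\alpha$ over all nonempty $U$. Color $G$ by repeatedly removing a largest independent set. Each step removes at least a fraction $1/\rho$ of the remaining vertices, so $\chi\le\rho(1+\ln M)$. For large $M$, the bound $\chi\ge(M/2)^{1-\eta/2}$ therefore gives $\rho\ge M^{1-\eta}$. □

We also need a map that is nearly uniform on every large subcube, that is, an extractor for bit-fixing sources. A subcube of dimension $d$ is obtained by fixing all but $d$ variables. The standard probabilistic construction suffices.

**Lemma 2** Let $d\le\ell$ and $2^d\ge24\ell L$. In time $2^{O(\ell)}$ one can construct a map $h$ from $\{0,1\}^\ell$ to a set of $L$ values with the following property. On every subcube of dimension at least $d$, each value is taken on a fraction of the points between $1/(2L)$ and $2/L$.

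**Proof** It suffices to treat dimension $d$, since a larger subcube is a disjoint union of subcubes of that dimension. Choose $h$ uniformly at random. For a given subcube and value, the number of preimages is binomial with mean $\mu=2^d/L\ge24\ell$. By the Chernoff bounds, it lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}\le2e^{-3\ell}$. There are at most $3^\ell L\le6^\ell$ pairs of a subcube and a value, so the expected number of failures is less than 1.

Now fix the $2^\ell$ values of $h$ one at a time, never increasing the conditional expectation. This expectation is a sum of binomial tail probabilities and can be computed exactly in time $2^{O(\ell)}$. At the end there is no failure. □

We now describe the reduction. Let $G$ be an instance of Lemma 1 with $\eta=\varepsilon/4$, and put
$$g=\lceil8/\varepsilon\rceil,\qquad \ell=2gb,\qquad t=2g^2,\qquad n=g\ell=tb,\qquad L=tM.$$
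We divide an input $z\in\{0,1\}^n$ in two ways. It consists of $g$ consecutive *blocks* $z_1,\dots,z_g$ of $\ell$ bits. It also consists of $t$ consecutive *fields* $v_1(z),\dots,v_t(z)\in V$ of $b$ bits. Each field lies within one block.

For large $b$ we have $L\le2^\ell=N^{1/g}$, and Lemma 2 applies with $d=2b$. It gives a map $h:\{0,1\}^\ell\to\mathbb Z_L$ that is onto on every subcube of dimension at least $2b$. Fix a bijection between $\mathbb Z_L$ and $\{1,\dots,t\}\times V$, and define the pointer
$$\sigma(z)=h(z_1)+\dots+h(z_g)\pmod L.$$
When $\sigma(z)=(i,u)$, let
$$f(z)=\begin{cases}1&\text{if }u=v_i(z),\\0&\text{if }u\text{ is adjacent to }v_i(z),\\ *&\text{otherwise.}\end{cases}$$
Since $N=M^t$ and $t$ is constant, the table is computed in polynomial time.

**1. Case (Y).** Let $c$ be a proper coloring with at most $M^\eta$ colors. Read the input in the natural order, and store

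- the bits read so far in the current block,
- the sum of $h$ over the finished blocks, and
- the colors of the fields in the finished blocks.

At the end, $\sigma(z)=(i,u)$ is known. Output 1 if and only if $c(u)=c(v_i(z))$. This is consistent with $f$. The width is at most
$$2^\ell\cdot L\cdot M^{\eta t}\le N^{2/g+\eta}\le N^{\varepsilon/2}.$$
For large $b$, the size is at most $nN^{\varepsilon/2}+2\le N^\varepsilon$.

**2. Case (N).** Consider a consistent free BDD of size $s$, with unreachable nodes removed. Since $G$ has an edge and $h$ is onto, $f$ takes both values 0 and 1. Thus the root is not a value node.

For a node $q$ that tests a variable, let $X(q)$ be the set of variables tested before $q$ on at least one path from the root. For a value node $q$, let $X(q)$ contain all variables. Since the diagram is free, no variable of $X(q)$ is tested at or below $q$. If an edge goes from a node $p$ testing $x$ to a node $q$, then $X(p)\cup\{x\}\subseteq X(q)$.

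Call such an edge $e$ a *cut edge* if $|X(p)|<n-\ell\le|X(q)|$. The path of each input contains exactly one cut edge. For each cut edge, fix a set $S_e$ with
$$X(p)\cup\{x\}\subseteq S_e\subseteq X(q),\qquad |S_e|=n-\ell,$$
and let $F_e$ be its complement. Whether an input passes through $e$ depends only on $S_e$. The rest of its path depends only on $F_e$. Since $|F_e|=\ell$, we can also fix a block $j_e$ that contains at least $\ell/g=2b$ variables of $F_e$.

The *signature* of an input $z$ consists of its cut edge $e$, its values on $F_e$, the block $z_{j_e}$, and $\sigma(z)$. The number of signatures is at most
$$2s\cdot2^\ell\cdot2^\ell\cdot L\le2sN^{3/g}.$$

We claim that, if $z$ and $z'$ have the same signature, then $v_i(z)$ and $v_i(z')$ are nonadjacent for every $i$. Suppose that they are adjacent. They are then different, so field $i$ lies outside block $j_e$. The two inputs agree on block $j_e$, and their sums of $h$ over the other blocks are equal. By the choice of $h$, we can reassign the variables of $F_e$ in block $j_e$, in the same way in both inputs, to obtain inputs $y,y'$ with
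$$\sigma(y)=\sigma(y')=(i,v_i(z)).$$
Field $i$ has not changed, so $f(y)=1$ and $f(y')=0$. No variable of $S_e$ has changed, so both $y$ and $y'$ pass through $e$. They agree on $F_e$ and therefore reach the same value node. This contradiction proves the claim.

There are $|U|^t$ inputs whose fields all lie in $U$. Among those with a given signature, each field ranges over an independent set, so there are at most $\alpha^t$ of them. Hence
$$2sN^{3/g}\ge(|U|/\alpha)^t\ge N^{1-\eta}.$$
For large $b$ this gives $s\ge\frac12N^{1-5\varepsilon/8}\ge nN^{1-\varepsilon}+2$. A BDD of width $w$ is a free BDD of size at most $nw+2$, so both parts of (b) follow. □

The theorem also determines how the approximation ratio depends on the number of undefined entries.

**Corollary 1** Let $0<\varepsilon<\beta\le1$, and consider tables with at most $N^\beta$ undefined entries. Both identification problems, with fixed or chosen ordering, can be approximated in polynomial time within $1+N^\beta\log_2N$. It is NP-hard to approximate them within $N^{\beta-\varepsilon}$.

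**Proof** For the algorithm, replace every $*$ by 0 and minimize exactly. The resulting function differs from an optimal completion in at most $N^\beta$ entries. For any ordering, at most $N^\beta$ cofactors at each level are affected. The width therefore exceeds the optimum by at most $N^\beta$, and the size by at most $nN^\beta$.

For hardness, take a table $f$ of length $N_0=2^{n_0}$ from Theorem 1, applied with $\varepsilon/3$. Append new variables $y$ so that there are $n=\lceil n_0/\beta\rceil$ in all. Let $f'(z,y)=f(z)$ if $y$ is all zero, and $f'(z,y)=0$ otherwise. At most $N_0\le N^\beta$ entries are undefined.

In case (a), size and width $N_0^{\varepsilon/3}+2n$ suffice. In case (b), fixing $y$ to zero shows that both are at least $N_0^{1-\varepsilon/3}$. Since $N_0\ge N^\beta/2$, the ratio exceeds $N^{\beta-\varepsilon}$ for large $N$. □

Next we allow the output to repeat tests. The exponent of Theorem 1 cannot survive if repetition is unlimited. We see this by a standard argument on margins and random hyperplanes [21, 22].

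**Proposition 1** Suppose that a table is consistent with a BDD of width $w\le N$ with the natural ordering. Given the table and $w$, a consistent decision diagram of size $O(w^2n^2\sqrt N)$ can be found in randomized polynomial time.

**Proof** Split the input into halves $x,y$, and take the BDD to be dense. Let $a_x\in\mathbb R^w$ be the indicator vector of the node reached by $x$. Let $b_y$ list the outputs on $y$ of the nodes at that level, written as $\pm1/\sqrt w$, with arbitrary signs in unused coordinates. These are unit vectors, and $(2f(x,y)-1)\langle a_x,b_y\rangle=1/\sqrt w$ at every defined entry. Semidefinite programming therefore finds unit vectors for which all these quantities are at least $1/(2\sqrt w)$.

Take a random hyperplane through the origin, and predict 1 when the two vectors lie on the same side. At each defined entry, the prediction is correct with probability at least $1/2+1/(2\pi\sqrt w)$. By the Chernoff and union bounds, the majority of $q=O(wn)$ independent predictions is correct at all defined entries with probability at least $1/2$. One prediction is computed by a decision tree on $x$ followed by one of two trees on $y$, using $O(\sqrt N)$ nodes. Computing the predictions in turn with a counter takes $O(q^2\sqrt N)$ nodes. □

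Thus, for $\varepsilon<1/6$, Theorem 1 does not extend to unrestricted diagrams unless NP = RP. With bounded repetition, a gap larger than any given polynomial in the optimum remains.

**Theorem 2** For every integer $k\ge1$ there are $\delta=2^{-O(k)}>0$ and an integer $\omega$ such that, for every $0<\varepsilon<\delta$, it is NP-hard to distinguish the following two cases for a table of length $N=2^n$ with $\omega\mid n$.

(a) Some consistent dense BDD with the natural ordering has size at most $N^\varepsilon$.

(b) Every consistent nondeterministic read-$k$ diagram, and every consistent $\omega$-word diagram of time $kn/\omega$, has size at least $N^\delta$.

**Proof** The previous table cannot be used, because a diagram could compute the pointer and then read one field again. We will instead impose a condition on every pair of blocks. Put
$$\gamma=2^{-4k-3},\qquad r=16k^2,\qquad \kappa=\gamma^3/128,\qquad \omega=4/\kappa,\qquad \delta=\kappa/(9r).$$

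A set of inputs *ignores* a set of variables if changing those variables never affects membership. A *rectangle* is an intersection $R'\cap R''$, where $R'$ ignores a set $B$ of variables, $R''$ ignores a set $A$, and $|A|,|B|\ge\gamma n$. The next two lemmas are versions of the decompositions in [17, 18, 19].

**Lemma 3** Let $Y_1,Y_2,\dots$ be finitely many subsets of a set of size $\nu$, with $|Y_p|\le\nu/(8k)$ and $\sum_p|Y_p|\le k\nu$. They can be colored red and blue so that at least $\gamma\nu$ elements lie in no blue set and at least $\gamma\nu$ elements lie in no red set.

**Proof** Call an element light if it lies in at most $2k$ of the sets. At least $\nu/2$ elements are light, and each of them shares a set with at most $\nu/4$ elements. So there are at least $\nu^2/8$ ordered pairs $(x,y)$ of light elements such that no set contains both.

Color the sets independently at random. Let $A$ consist of the elements in no blue set, and $B$ of those in no red set. Each of the above pairs lies in $A\times B$ with probability at least $2^{-4k}$. Hence some coloring has $|A||B|\ge\gamma\nu^2$, and then both factors are at least $\gamma\nu$. □

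**Lemma 4** Let $n\ge16k\omega$. The set accepted by a diagram of size $s\ge3$, of either kind in (b), is a union of at most $s^{3r}N^{2/\omega}$ rectangles.

**Proof** First consider a read-$k$ diagram. Let $X(u,v)$ be the set of variables tested on at least one path from $u$ to $v$, not counting the test at $v$. Cut an accepting path as follows. Let $u_1$ be the root. Given $u_p$, let $v_p$ be the last node of the path, from $u_p$ on, with $|X(u_p,v_p)|\le n/(16k)$. If $v_p$ is the 1-node, set $u_{p+1}=v_p$ and stop. Otherwise let $e_p$ be the next edge of the path, and $u_{p+1}$ its endpoint.

A variable lies in at most $k$ of the sets $X(u_p,u_{p+1})$, since paths testing it in different pieces can be concatenated. Whenever $e_p$ is defined, $|X(u_p,u_{p+1})|>n/(16k)$. Hence there are fewer than $r$ edges $e_p$, and at most $(2s^2+1)^r\le s^{3r}$ sequences $(e_p)$ occur.

Fix one such sequence. Its $p$-th condition says that some path from $u_p$ to $v_p$ is usable and that $e_p$, if defined, is usable. This condition depends only on the set $Y_p$ consisting of $X(u_p,v_p)$ and the variable tested at $v_p$, if any. We have $Y_p\subseteq X(u_p,u_{p+1})$ and $|Y_p|\le n/(16k)+1\le n/(8k)$, so Lemma 3 applies. Let $R'$ be defined by the red conditions and $R''$ by the blue ones. Then $R'\cap R''$ is a rectangle of accepted inputs. It contains every input with an accepting path that gives this sequence.

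Now consider a word diagram, and put $\nu=n/\omega$. Cut an accepting path with at most $k\nu$ tests into $r$ pieces, possibly empty, each with at most $\lceil k\nu/r\rceil\le\nu/(8k)$ tests. Apply Lemma 3 to the sets of words tested in the pieces. We obtain a coloring and sets $A,B$ of at least $\gamma\nu$ words each, such that the blue pieces avoid $A$ and the red pieces avoid $B$.

Let $R'$ consist of the inputs for which the endpoints of each red piece are joined by a usable path that tests no word of $B$. Define $R''$ in the same way from the blue pieces and $A$. Then $R'\cap R''$ is a rectangle of accepted inputs, and it contains the given input. It is determined by the endpoints, the coloring, $A$ and $B$. There are at most $s^r2^r4^\nu\le s^{3r}N^{2/\omega}$ choices for these. □

We now describe the reduction. Let $G$ be an instance of Lemma 1 with $\eta=\varepsilon/4$. Let $g\ge\max(\omega,4/\varepsilon)$ be a fixed power of 2, and put
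$$\ell=4gb/\gamma,\qquad n=g\ell,\qquad m=\gamma g/4,\qquad L=M^g.$$
These are integers, and $\omega$ divides $n$. For large $b$, Lemma 2 applies with $d=2gb=\gamma\ell/2$ and gives a map $h:\{0,1\}^\ell\to V^g$.

Divide an input $z$ into blocks $z_1,\dots,z_g$ of $\ell$ bits, and let $v_{ij}(z)$ be the $j$-th component of $h(z_i)$. Define
$$f(z)=\begin{cases}1&\text{if }v_{ij}(z)=v_{ji}(z)\text{ for all }i<j,\\0&\text{if }v_{ij}(z)\text{ is adjacent to }v_{ji}(z)\text{ for some }i<j,\\ *&\text{otherwise.}\end{cases}$$
Since $n=O(b)$, the table is computed in polynomial time.

**1. Case (Y).** Store the bits of the current block and the colors of all $v_{ij}(z)$ for the finished blocks $i$. Accept if $v_{ij}(z)$ and $v_{ji}(z)$ have the same color for all $i<j$. This gives a consistent dense BDD of width at most $2^\ell M^{\eta g^2}\le N^{1/g+\eta}\le N^{\varepsilon/2}$. For large $b$, its size is at most $N^\varepsilon$.

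**2. Case (N).** Let $P$ be the set of inputs with $v_{ij}(z)=v_{ji}(z)\in U$ for all $i<j$. It is nonempty because $h$ is onto, and $f=1$ on it. We claim that every rectangle $R=R'\cap R''$ containing no input with $f=0$ satisfies
$$|R\cap P|\le16^m(\alpha/|U|)^{m^2}|P|.\tag{1}$$

Let $A,B$ be the sets of variables in the definition of $R$. Since $|A|\ge\gamma g\ell$, at least $\gamma g/2=2m$ blocks contain at least $d=\gamma\ell/2$ variables of $A$ each. The same holds for $B$. Choose disjoint sets $I,J$ of $m$ blocks each, so that the blocks of $I$ have this property for $A$ and those of $J$ have it for $B$. Let $A_0$ be the part of $A$ in the blocks of $I$, and $B_0$ the part of $B$ in the blocks of $J$. Fix all variables outside $A_0\cup B_0$, obtaining a subcube $Q$. It suffices to prove (1) with $P\cap Q$ in place of $P$, and then sum over all such $Q$.

Take $z,z'\in R\cap P\cap Q$. Let $y\in Q$ agree with $z$ on $A_0$ and with $z'$ on $B_0$. It differs from $z$ only on $B$, so $y\in R'$. It differs from $z'$ only on $A$, so $y\in R''$. Hence $f(y)\ne0$. For $i\in I$ and $j\in J$ we have
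$$v_{ij}(y)=v_{ij}(z),\qquad v_{ji}(y)=v_{ji}(z')=v_{ij}(z').$$
Thus $v_{ij}(z)$ and $v_{ij}(z')$ are nonadjacent. It follows that each of these $m^2$ components $v_{ij}$ takes at most $\alpha$ values on $R\cap P\cap Q$.

Within $Q$, membership in $P$ is determined by the tuple $(h(z_i))_{i\in I\cup J}$. The conditions for different pairs $\{i,j\}$ involve different components. So the number of tuples giving membership in $P$ is $|U|^{m^2}K$, where $K\ge0$ counts the allowed choices for the components other than $v_{ij},v_{ji}$ with $i\in I$, $j\in J$. At most $\alpha^{m^2}K$ of these tuples occur on $R\cap P\cap Q$.

The $2m$ blocks of $I\cup J$ range independently over subcubes of dimension at least $d$. By Lemma 2, every tuple is taken on a fraction of $Q$ between $(2L)^{-2m}$ and $(2/L)^{2m}$. The ratio of these bounds is $16^m$, which proves (1).

Now consider a consistent diagram of size $s$, of either kind in (b). Since $f$ takes both values, $s\ge3$. The rectangles of Lemma 4 cover $P$ and contain no input with $f=0$. We have $|U|/\alpha\ge M^{1/2}$ and $bm^2/2=\kappa n$, so (1) gives
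$$s^{3r}N^{2/\omega}\ge16^{-m}N^\kappa.$$
Here $2/\omega=\kappa/2$ and $m$ is constant. For large $b$ we obtain $s^{3r}\ge N^{\kappa/3}$, that is, $s\ge N^\delta$. □

The constant $\delta$ does not depend on $\varepsilon$. Hence, unless P = NP, there is no constant $C$ for which a polynomial time algorithm can find a consistent diagram of either kind with size at most $\mathrm{OPT}^C$, where OPT is the minimum size of a consistent BDD.

### 3.2 Hardness of Learning Binary Decision Diagrams in Exponential Time

We consider learners that receive $n$, a size bound $s$, and an error bound $\theta$. Examples are drawn from an arbitrary distribution and labeled by an unknown BDD of size at most $s$ with the natural ordering. With probability at least $1/2$, the learner must output a free BDD whose error under that distribution is at most $\theta$.

We follow the passage from consistency to learning in [23], and correct the errors of the hypothesis one at a time as in [24]. Because Theorem 1 concerns whole tables, both the running time and the hypothesis may be exponential in $n$.

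**Corollary 2** Unless NP = RP, there is no constant $c\ge1$ for which such a learner runs in time $(2^ns/\theta)^c$ and outputs hypotheses of size at most $(ns/\theta)^c\,2^{(1-1/c)n}$.

**Proof** Take a table from Theorem 1 with $\varepsilon=1/(8c^2)$. Run the learner, within its time bound, on the uniform distribution over the defined entries, with $s=\lfloor N^\varepsilon\rfloor$ and $\theta=1/\lceil N^{2\varepsilon}\rceil$. This takes time polynomial in $N$. For large $N$, the bound on the hypothesis size is at most
$$(2n)^cN^{1-5/(8c)}\le N^{1-2\varepsilon}.$$
Accept if the output is a free BDD of size at most $N^{1-2\varepsilon}$ that is wrong on at most $N^{1-2\varepsilon}$ defined entries. This can be checked in polynomial time.

In case (a), we accept with constant probability. In case (b), we never accept. Indeed, correcting each error with $n$ new nodes, as in Section 2, would give a consistent free BDD of size at most $(n+1)N^{1-2\varepsilon}<N^{1-\varepsilon}$. Hence NP = RP. □

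## 4 Conclusion

We showed that the minimum width and the minimum size of a consistent BDD are NP-hard to approximate within $2^{(1-\varepsilon)n}$, even from the whole truth table and even when the ordering may be chosen. The exponent is optimal, and the size bound extends to free BDD's. For nondeterministic read-$k$ diagrams, we excluded every polynomial in the optimum, but we did not determine the best exponent $\delta$. The proof of Theorem 2 also leaves open the case of linear-time diagrams that test single bits with no bound on the repetitions of a variable.
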